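# Intersection Patterns of Strictly Positive Real Regions: A Complete Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust strictly positive real (SPR) design seeks a point common to the SPR regions of several Hurwitz polynomials, and the weak SPR (WSPR) regions provide a bounded search domain. For a finite list of monic Hurwitz polynomials of one order, we record which sublists have a stable convex hull, which have a common SPR numerator, and which have a common WSPR numerator. We determine exactly which such records occur when the order is free. Apart from the obvious inclusions, the Edge Theorem and the segment theorem are the only restrictions. For each fixed order $n\ge3$, we also show that the Helly numbers of the SPR and WSPR regions are exactly $n+1$ and $n$, even for families with stable convex hull. Finally, we settle a third-order example left open by Wang and Yu.

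## 1 Introduction

Convergence proofs in adaptive identification often require one numerator whose ratio with every admissible denominator is SPR [2]. Anderson et al. showed that a stable polytope of polynomials admits a rational filter for this purpose [3]. A polynomial numerator of the same order is harder to obtain. Wang and Yu treated this problem as one of intersecting convex regions, and introduced the bounded WSPR regions to make a search possible [1]. They found a stable triangle whose three WSPR regions meet in pairs but have no common point, and asked whether its SPR regions meet.

Two general laws are known. By the Edge Theorem of Bartlett, Hollot and Huang, stability of a polytope is decided by pairs of vertices [4]. By the segment theorem of Yu, Wang and Ackermann, every stable segment has a common numerator [5]; another proof is given in [6].

Beyond pairs, the known results concern particular families. Xu et al. proved that stability guarantees a common SPR numerator for monic interval families exactly up to order nine [7]. Xin and Pan found an interval family in which any three Kharitonov polynomials share a numerator but all four do not [8]. Any given polytope can be tested by Henrion's linear matrix inequalities [9].

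These results leave open whether design obeys further laws. For example, numerators for all small subfamilies might guarantee one for the whole family. For common interlacing of real-rooted polynomials, pairs are already enough [10]. One might also expect the WSPR intersections to restrict the SPR intersections more than an inclusion does.

We prove that, when the order is unrestricted, there is no further combinatorial law. Every pattern of stability, SPR intersections and WSPR intersections compatible with the two theorems above occurs (Theorem 3). We first construct families that forbid exactly one prescribed subset. We then merge two families so that their forbidden subsets are combined and no new ones appear. The first step also gives the exact Helly numbers in every order $n\ge3$ (Theorem 4).

Contact counting and alternating signs were used for segments and interval families in [6–8], and we use these ideas below. The merging step starts from the classical low-pass to band-pass substitution.

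## 2 Preliminaries

Polynomials are real unless stated otherwise. The coefficient of $s^l$ in $f$ is $f[l]$, and $H^n$ is the set of monic Hurwitz polynomials of order $n$. With $t=\omega^2$, the expressions
$$\langle f,g\rangle(t)=\operatorname{Re}[f(j\omega)g(-j\omega)],\qquad \{f,g\}(t)=\omega^{-1}\operatorname{Im}[f(j\omega)g(-j\omega)]$$
are polynomials in $t$.

**Definition 1** [1]. For $a\in H^n$, the *SPR region* $\Omega_a$ consists of the polynomials $c$ of degree $n$ with $\langle c,a\rangle>0$ on $[0,\infty)$. The *WSPR region* $\Omega^W_a$ is defined in the same way with degree $n-1$. We call $b\in\Omega^W_a$ *strict* for $a$ if $\langle b,a\rangle$ has its largest possible degree, $n-1$.

A *complex* on $[m]=\{1,\dots,m\}$ is a collection of subsets that contains all singletons and is closed under taking subsets. Its two-element members are its *edges*. Sets outside it are *nonfaces*. We write $\Delta$ for the complex of all subsets, and $\Delta_\sigma$ for the complex of sets not containing $\sigma$.

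**Definition 2.** The *pattern* of $a_1,\dots,a_m\in H^n$ is the triple of complexes
$$\mathcal W=\Big\{T:\bigcap_{i\in T}\Omega^W_{a_i}\ne\emptyset\Big\},\quad
\mathcal S=\Big\{T:\bigcap_{i\in T}\Omega_{a_i}\ne\emptyset\Big\},\quad
\mathcal H=\big\{T:\operatorname{conv}\{a_i\}_{i\in T}\subset H^n\big\}.$$

Singletons belong to $\mathcal W$, since the partial fractions of $a'/a$ show that the derivative $a'$ is strict for $a$.

A rational function is *positive real* (PR) if it is analytic with nonnegative real part in $\operatorname{Re}s>0$.

**Property 1** [11]. A nonzero real rational PR function has positive real part in $\operatorname{Re}s>0$, and its reciprocal is PR. Its poles on the imaginary axis and at infinity are simple with positive residues, and removing them leaves a PR function. Conversely, a proper function is PR if it has no poles in $\operatorname{Re}s>0$, its poles on the axis are simple with positive residues, and its real part is nonnegative on the rest of the axis.

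**Property 2** (Edge Theorem [4]). The convex hull of finitely many members of $H^n$ is stable if and only if the segment between every two of them is stable.

To take limits, we need a closed version of Definition 2.

**Definition 3.** A polynomial $c\neq0$ *serves* $a$ if $c/a$ is PR. Let $a_1,\dots,a_m$ be monic of order $n$, without zeros in $\operatorname{Re}s>0$. The *type* of this list is the pair $(\mathcal W^\circ,\mathcal S^\circ)$, where:

- $T\in\mathcal W^\circ$ if some $c$ of degree at most $n-1$ serves all $a_i$, $i\in T$;
- $T\in\mathcal S^\circ$ if some $c$ of degree at most $n$ does.

The list is *regular* if its members are Hurwitz, each $T\in\mathcal W^\circ$ has a common strict WSPR numerator, and each $T\in\mathcal S^\circ$ has a common SPR numerator.

For a regular list, $\mathcal W^\circ=\mathcal W$ and $\mathcal S^\circ=\mathcal S$. By Property 1, a serving polynomial has degree at least $n-1$ and a positive leading coefficient.

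**Lemma 1.** Let $g$ be Hurwitz of degree $d$, and let $\deg f\le d+1$. Then $\{f,g\}$ has degree at most $d$, its $t^d$ coefficient is $f[d+1]g[d]$, and it vanishes identically only if $f$ is a constant multiple of $g$. On polynomials of degree less than $d$, the map $f\mapsto\{f,g\}$ is a bijection, and the $t^{d-1}$ coefficient is $-f[d-1]g[d]$.

**Proof.** The coefficients follow by expansion. If $\{f,g\}\equiv0$, then $f/g$ is even. Its poles are symmetric about the origin and lie in the open left half-plane, so there are none. An even polynomial of degree at most one is constant. Bijectivity follows by counting dimensions. ∎

**Lemma 2.**

(a) Every pattern satisfies $\mathcal W\subset\mathcal S\subset\mathcal H$.

(b) For a list as in Definition 3 and all small $\tau>0$, the list $a_i(s+\tau)$ is regular and has the same type.

**Proof.** (a) The first inclusion is [1, Theorem 4]. Indeed, $\langle s^n,a_i\rangle>0$ for large $t$, so a common WSPR numerator $b$ gives the common SPR numerator $b+\tau s^n$ for small $\tau>0$. A common SPR numerator excludes imaginary zeros throughout the convex hull. Continuity of roots then gives the second inclusion.

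(b) If $c$ serves $a$, then $c(s+\tau)/a(s+\tau)$ has positive real part on the axis. If $\deg c=n-1$, write $a/c=\kappa s+R(s)$ with $\kappa>0$ and $R(\infty)\ge0$. After the shift, the real part tends to $\kappa\tau+R(\infty)>0$ along the axis, which is strictness. Together with (a), this supplies all required numerators.

Conversely, suppose a sublist of the shifted list is served along a sequence $\tau\to0$. Normalize the serving polynomials to unit coefficient norm. A subsequential limit serves the original sublist and obeys the same degree bound. ∎

## 3 Geometric Characterization of the Intersections

We begin with the segment theorem [5, 6]. Since we need its WSPR form, we include a proof.

**Proposition 1.** If the segment joining $a_0,a_1\in H^n$ is stable, then $\Omega^W_{a_0}\cap\Omega^W_{a_1}\neq\emptyset$.

**Proof.** Put $a_\lambda=(1-\lambda)a_0+\lambda a_1$. The set of $\lambda\in[0,1]$ for which $a_0$ and $a_\lambda$ have a common strict WSPR numerator is open and contains $0$. We show that it is closed.

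At a limit point $\lambda$, a normalized limit $b$ of degree $n-1$ serves both polynomials. By Property 1,
$$b=hg,\qquad h=s^\mu\prod_l(s^2+v_l),$$
where $\mu\in\{0,1\}$, the $v_l>0$ are distinct, and $g$ is Hurwitz of some degree $d$.

For $a\in\{a_0,a_\lambda\}$, nonnegativity gives
$$\langle b,a\rangle=t^\mu\prod_l(t-v_l)^2\,\pi_a(t),\qquad \deg\pi_a\le d,\qquad \pi_a\ge0\text{ on }[0,\infty).$$
Here $\pi_a\not\equiv0$. Otherwise $b/a$ would be odd, stable and strictly proper, hence zero.

Call $t>0$ a *contact* if $b(j\sqrt t)\ne0$ and some $\pi_a(t)=0$. Call $\infty$ a contact if some $\pi_a$ has degree less than $d$. Each finite contact is a multiple zero of $\pi_{a_0}\pi_{a_\lambda}$. This product has degree at most $2d$, and at most $2d-1$ if $\infty$ is a contact. So there are at most $d$ contacts.

Consider $e=h'g+hf$ with $\deg f<d$.

- At a zero of $h$ we have $e=b'$. Thus $\langle e,a\rangle>0$ there, because $a/b$ has a positive residue.
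- At a finite contact belonging to $a$, we have $a/b=j\kappa$ with real $\kappa\neq0$, and $\langle e,a\rangle=\kappa|b|^2\operatorname{Im}(h'/h+f/g)$. If the contact belongs to both polynomials, the two values of $\kappa$ have the same sign, since the segment is stable.
- The $t^{n-1}$ coefficient of $\langle e,a\rangle$ is $-(\deg h)g[d]-f[d-1]$.

By Lemma 1, we can choose $f$ to make the relevant quantity positive at every contact. On the compact interval $[0,\infty]$, the function $\langle e,a\rangle/(1+t)^{n-1}$ is then positive wherever the nonnegative function $\langle b,a\rangle/(1+t)^{n-1}$ vanishes. Hence $b+\tau e$ is strict for both polynomials when $\tau>0$ is small. ∎

The next theorem produces patterns with a single minimal nonface.

**Theorem 1.** Let $\sigma\subset[m]$ have $k\ge2$ elements. There are regular lists of the following kinds:

(i) of order $\max(k,3)$, with $\mathcal W=\mathcal S=\Delta_\sigma$;

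(ii) if $k\ge3$, of order $k$, with $\mathcal W=\Delta_\sigma$ and $\mathcal S=\Delta$;

(iii) if $k\ge4$, of order $k-1$, with $\mathcal S=\Delta_\sigma$.

In each case the polynomials indexed by $\sigma$ lie in an affine space of dimension at most three.

**Proof.** By Lemma 2(b), it suffices to obtain the required types, and imaginary zeros are allowed. Fix $n\ge3$ and $\nu\in\{0,1\}$, and put $d=n-\nu$. Define
$$r_p=(s+p)(s+1)^{n-3},\qquad a_{w,p}=(s^2+w)r_p,\qquad g=sr_1+(s^2+1)(s+1)^{d-2}.$$
The polynomial $g$ is Hurwitz of degree $d$. It equals $(s^2+s+1)(s+1)^{n-2}$ if $\nu=0$, and $(2s^2+s+1)(s+1)^{n-3}$ if $\nu=1$.

Every index outside $\sigma$ receives the monic multiple $\hat a$ of $(s+1)^\nu g$. The indices in $\sigma$ receive polynomials $a_{w,p}$ with $(w,p)$ near $(1,1)$. These are monic cubics times a fixed factor, which proves the last assertion.

*Step 1: the condition imposed by one polynomial.* Let $\omega=\sqrt w$, and let $\theta(w,p)$ be the argument of $j\omega r_p(j\omega)/g(j\omega)$. Then $\theta(1,1)=0$ and $\partial\theta/\partial p\neq0$. We may therefore use $(w,\theta)$ as coordinates near $(w,p)=(1,1)$.

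If $c$ serves $a_{w,p}$, the residue at $j\omega$ is nonnegative. Thus
$$c(j\omega)/g(j\omega)=\lambda e^{j\theta}\quad\text{for some }\lambda\ge0.\tag{1}$$
In particular, $c$ satisfies the linear equation
$$\operatorname{Im}\big[e^{-j\theta}c(j\omega)/g(j\omega)\big]=0.\tag{2}$$

Conversely, suppose that $(w,p,c)$ is close to $(1,1,g)$, that $\deg c\le n$ and $c[n]\ge0$, and that (2) holds. Then $\langle c,r_p\rangle(w)=0$, so
$$\langle c,a_{w,p}\rangle=(w-t)\langle c,r_p\rangle=(t-w)^2\pi(t).$$
The polynomial $\pi$ depends continuously on the data. It has degree at most $n-2$, with $t^{n-2}$ coefficient $c[n]$, and it equals $(1+t)^{d-2}$ at $(1,1,g)$. Its coefficients are therefore nonnegative. The residue of $c/a_{w,p}$ at $j\omega$ is real and close to $1/2$. By Property 1, $c$ serves $a_{w,p}$.

Every $c$ near $g$ with $\deg c\le n$ and $c[n]\ge0$ also serves $\hat a$. Indeed, $\langle c,\hat a\rangle$ has $t^n$ coefficient $c[n]$, and $\langle g,\hat a\rangle$ is a positive multiple of $|g(j\omega)|^2$.

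*Step 2: sets not containing $\sigma$.* Let $k=d+1$ and $\sigma=[k]$. Fix $w_1<\dots<w_k$ close enough to $1$ for Step 1, and set
$$\theta_i=(-1)^{k-i}\eta$$
with $\eta\ne0$ small. Impose any $d$ of the $k$ equations (2) on $c=g+f$, where $\deg f<d$. At $\eta=0$ they read $\{f,g\}(w_i)=0$, a nonsingular system by Lemma 1. For small $\eta$ they therefore have a solution with $f$ small. By Step 1, every set in $\Delta_\sigma$ is served by a polynomial of degree $d$.

*Step 3: the set $\sigma$.* Suppose that $c\neq0$ has degree at most $n$ and satisfies (1) at all $k$ points. Lemma 1 and Lagrange's formula give
$$c[d+1]\,g[d]=\sum_{i=1}^k\frac{\{c,g\}(w_i)}{\prod_{l\ne i}(w_i-w_l)}.$$
By (1), the $i$th term has the sign of $\eta$ unless $c(j\sqrt{w_i})=0$, in which case it vanishes. Not all terms vanish, because $2k>n$. Hence
$$\eta\,c[d+1]>0.\tag{3}$$

For $\nu=0$ this is impossible, which proves (iii).

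For $\nu=1$ and $\eta<0$, it contradicts the inequality $c[n]\ge0$ satisfied by serving polynomials. This proves (i) for $k\ge3$.

For $\nu=1$ and $\eta>0$, it excludes serving polynomials of degree $n-1$. Now impose all $k$ equations (2) on $c=g+f+xs^n$, with $\deg f<d$. By Lemma 1, this square system is nonsingular at $\eta=0$. For small $\eta$ its solution is close to $g$, and so satisfies (1). By (3), $x>0$. Step 1 shows that $c$ serves the entire list, which proves (ii).

*Step 4: the case $k=2$.* Take $n=3$ and $\nu=1$. Choose $w_1<w_2$ and $p_1<p_2$, all close to $1$. By Lemma 1, each of the two equations (2) separately has a solution of degree two close to $g$. Thus every set in $\Delta_\sigma$ is served in degree two.

The cubic $a_{w_1,p_1}+a_{w_2,p_2}$ has positive coefficients, and its second Hurwitz determinant is $-(w_1-w_2)(p_1-p_2)<0$. It therefore has a zero in $\operatorname{Re}s>0$. If $c$ served both summands, the sum divided by $c$ would be PR and would vanish there, contrary to Property 1. ∎

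We now merge lists. Call a list of order $n$ *balanced* if all its members have the same coefficient of $s^{n-1}$.

**Theorem 2.** Let $A_1,\dots,A_m$ and $B_1,\dots,B_m$ be regular lists of orders $p$ and $q$, with types $(\mathcal W_A,\mathcal S_A)$ and $(\mathcal W_B,\mathcal S_B)$. Suppose that $A_i[p-1]+B_i[q-1]$ does not depend on $i$. Then there is a regular balanced list of order $n=2(p+q)$ and type $(\mathcal W_A\cap\mathcal W_B,\ \mathcal S_A\cap\mathcal S_B)$.

**Proof.** For $\varepsilon>0$, put
$$u=\frac{s^2+1}{\varepsilon s},\qquad v=\frac{s^2+4}{\varepsilon s},\qquad C_i=(\varepsilon s)^{p+q}A_i(u)B_i(v).$$
The $C_i$ are monic of order $n$, and the hypothesis makes their list balanced. They are Hurwitz, because $C_i(0)\neq0$ and $\operatorname{Re}u,\operatorname{Re}v\ge0$ whenever $\operatorname{Re}s\ge0$, $s\ne0$.

A shift preserves balance. By Lemma 2(b), it is therefore enough to find the type for small $\varepsilon$. Considering $\omega^2\le2$ and $\omega^2\ge2$ separately gives
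$$\max(|u|,|v|)\ge\frac1{2\varepsilon}\qquad(s=j\omega,\ \omega\neq0).\tag{4}$$

*Step 1: sets in $\mathcal S_A\cap\mathcal S_B$.* Let $c_A,c_B$ be monic common SPR numerators for such a set $T$, and put $c=(\varepsilon s)^{p+q}c_A(u)c_B(v)$. Then
$$c/C_i=(c_A/A_i)(u)\cdot(c_B/B_i)(v).$$
On the axis, both factors have arguments in a fixed compact subinterval of $(-\pi/2,\pi/2)$. By (4), at each frequency one of them is uniformly close to $1$. So $c$ serves $C_i$ for all $i\in T$ when $\varepsilon$ is small.

*Step 2: sets in $\mathcal W_A\cap\mathcal W_B$.* Let $b_A,b_B$ be monic common strict WSPR numerators for $T$. For $i\in T$, write
$$Y_i=\frac{A_i(u)}{b_A(u)}=u+R_i(u),\qquad \tilde Y_i=\frac{B_i(v)}{b_B(v)}=v+\tilde R_i(v).$$
By strictness, $\operatorname{Re}Y_i$ and $\operatorname{Re}\tilde Y_i$ have a positive lower bound on the axis. Their moduli are comparable to $1+|u|$ and $1+|v|$, respectively.

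By hypothesis, $\gamma=R_i(\infty)+\tilde R_i(\infty)$ does not depend on $i$. Define
$$c=(\varepsilon s)^{p+q}\,b_A(u)\,b_B(v)\,(u+v+\gamma).$$
This is a polynomial of degree $n-1$, and
$$\frac c{C_i}=\frac1{Y_i}+\frac1{\tilde Y_i}-\frac{E_i}{Y_i\tilde Y_i},\qquad E_i=R_i(u)+\tilde R_i(v)-\gamma.$$
Let $x\le y$ be the two numbers $1+|u|$ and $1+|v|$. On the axis $E_i=O(1/x)$, so
$$\operatorname{Re}\frac c{C_i}\ge\frac{\delta}{x^2}-\frac{M}{x^2y}$$
with constants $\delta,M>0$ independent of $\varepsilon$. By (4), the right side is positive for small $\varepsilon$. Hence $c$ serves all $C_i$, $i\in T$.

*Step 3: no other set is served.* Suppose that, along a sequence $\varepsilon\to0$, polynomials $c_\varepsilon$ of degree at most $n$ serve all $C_i$, $i\in T$. After normalizing and passing to a subsequence, $c_\varepsilon\to c_0\ne0$.

Each $C_i$ tends to $C_0=(s^2+1)^p(s^2+4)^q$, and $Z=c_0/C_0$ is PR. By Property 1,
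$$Z=\kappa_0+\frac{\kappa_1s}{s^2+1}+\frac{\kappa_2s}{s^2+4},\tag{5}$$
where the $\kappa_l$ are nonnegative and not all zero. If $\deg c_\varepsilon\le n-1$ throughout, then $\kappa_0=0$.

Let $\mu$ be the multiplicity of $j$ as a zero of $c_0$. If $\kappa_1>0$, then $\mu=p-1$. Otherwise $Z(j)=\kappa_0+j\kappa_2/3\ne0$, and $\mu=p$.

Factor $c_\varepsilon=h_\varepsilon k_\varepsilon$ over $\mathbb C$, where $h_\varepsilon$ is monic and carries the $\mu$ zeros tending to $j$. Then $k_\varepsilon\to k_0=c_0/(s-j)^\mu$. Substitute $s=j+\varepsilon z/2$. Then $u\to z$, and
$$(2/\varepsilon)^p\,C_i\to K A_i(z),\qquad K=(2j)^p3^q.$$
After positive normalization and passage to a subsequence, $h_\varepsilon(j+\varepsilon z/2)$ tends to a complex polynomial $h(z)\ne0$. It has degree at most $\mu$, and $h[\mu]\ge0$.

Put $f=k_0(j)h/K$, which is nonzero. Each $f/A_i$, $i\in T$, is a limit of positive multiples of $c_\varepsilon/C_i$. It therefore has nonnegative real part for $\operatorname{Re}z>0$. Moreover,
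$$f[p]=Z(j)\,h[p]\qquad\text{if }\mu=p.\tag{6}$$

Let $\hat f$ be obtained by taking the real parts of the coefficients of $f$. Since $A_i$ is real, $\hat f/A_i$ is the average of $f(z)/A_i(z)$ and $\overline{f(\bar z)/A_i(\bar z)}$. Hence it is PR. There are two cases.

- If $\hat f=0$, the real part of $f/A_i$ vanishes on the positive axis. By the minimum principle, $f/A_i$ is constant. The monic polynomials $A_i$, $i\in T$, then coincide, so $T\in\mathcal W_A\subset\mathcal S_A$.
- If $\hat f\ne0$, it serves these polynomials, so $T\in\mathcal S_A$. If also $\deg c_\varepsilon\le n-1$, then either $\mu=p-1$, or $f[p]$ is purely imaginary by (5) and (6). Thus $\deg\hat f\le p-1$ and $T\in\mathcal W_A$.

The same argument at $s=2j+\varepsilon z/2$ applies to the $B_i$. There $v\to z$, and $Z(2j)=\kappa_0-2j\kappa_1/3\neq0$ when $\kappa_2=0$. There are finitely many sets $T$, so one small $\varepsilon$ works for all of them. ∎

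**Remark 1.** Lists are merged two at a time for a reason. With three frequency bands, the function (5) could vanish at the middle band, and the bound $\mu\le p$ would fail.

We can now prove the main result.

**Theorem 3.** Let $m\ge3$. Three complexes $\mathcal W,\mathcal S,\mathcal H$ on $[m]$ form the pattern of $m$ monic Hurwitz polynomials of some common order if and only if

(a) $\mathcal W\subset\mathcal S\subset\mathcal H$;

(b) the three complexes have the same edges;

(c) $\mathcal H$ contains every set all of whose pairs are edges.

If exactly $N\ge1$ sets are minimal nonfaces of $\mathcal W$ or of $\mathcal S$, the order can be taken at most $4(m+1)N^2$.

**Proof.** Necessity follows from Lemma 2(a), Proposition 1 and Property 2.

For sufficiency, equal polynomials deal with the case $N=0$. Otherwise, take the following lists from Theorem 1:

- the list (i) for each minimal nonface of $\mathcal S$;
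- the list (ii) for each minimal nonface of $\mathcal W$ that belongs to $\mathcal S$. By (b), such a set has at least three elements.

This gives at most $N$ lists, each of order at most $m$. Their SPR complexes intersect in $\mathcal S$. Their WSPR complexes intersect in $\mathcal W$, since each set in $\mathcal S\setminus\mathcal W$ contains a minimal nonface of $\mathcal W$ belonging to $\mathcal S$.

Next, balance each list. Given $A_1,\dots,A_m$ of order $p$, put $B_i=s+M-A_i[p-1]$ with $M$ large. This first-order list is regular of type $(\Delta,\Delta)$, with common numerators $1$ and $s+1$. Theorem 2 gives a regular balanced list with the type of the $A_i$ and order at most $2(m+1)$.

Any two regular balanced lists satisfy the hypothesis of Theorem 2. Merge the lists along a binary tree of depth at most $\lceil\log_2N\rceil$. The result is regular of type $(\mathcal W,\mathcal S)$, and its order is at most
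$$2^{\lceil\log_2N\rceil}\cdot N\cdot2(m+1)\le4(m+1)N^2.$$
By the necessity part, its stability complex consists of the sets all of whose pairs are edges of $\mathcal S$. By (b) and (c), this is $\mathcal H$. ∎

**Remark 2.** The pattern of a regular list survives small perturbations of its nonleading coefficients. Its strict numerators persist, and its nonfaces persist by the compactness argument in Lemma 2(b). Thus every pattern in Theorem 3 occurs on an open set of lists.

## 4 Applications to Robust SPR Design

For a fixed order, the practical question is how many polynomials must be examined together. The *Helly number* of a class of regions is the least $k$ such that finitely many of them have a common point whenever every subfamily of at most $k$ does.

**Theorem 4.** In every order $n\ge3$, the Helly number of the SPR regions is $n+1$, and that of the WSPR regions is $n$. Both values are attained by the vertices of stable polytopes of dimension at most three. In the WSPR case, the polytope can be chosen to have a common SPR numerator.

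**Proof.** With monic numerators, the regions are convex subsets of $\mathbb R^n$ and $\mathbb R^{n-1}$, respectively [1]. Helly's theorem gives the upper bounds.

For the lower bounds, take $\sigma=[m]$ in Theorem 1. Use (iii) with $m=n+1$, and (ii) with $m=n$. All pairs have common numerators, so the convex hulls are stable by Lemma 2(a) and Property 2. ∎

For $n\le2$, finitely many regions always meet: one can use the WSPR numerator $1$ or $s+\tau$ with $\tau>0$ small.

**Remark 3.** By Remark 2, the $n+1$ polynomials in the SPR example can be perturbed to be affinely independent. Hence, for every $n\ge3$, $H^n$ contains a full-dimensional simplex with no common SPR numerator, although each of its facets has one. Design therefore has no analogue of the Edge Theorem using faces of any fixed dimension.

The order needed in Theorem 3 grows exponentially with $m$ in the worst case.

**Theorem 5.** For $m\ge3$, every pattern on $[m]$ occurs in some order at most $(m+1)4^{m+1}$. There is a constant $\beta>0$ such that, for all large $m$, some pattern with $\mathcal H=\Delta$ occurs in no order below $2^{\beta m}$.

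**Proof.** The upper bound follows from $N\le2^m$.

For the lower bound, fix $n$. The statement $T\in\mathcal S$ has the form "there is $c$ such that, for all $t\ge0$, $\langle c,a_i\rangle(t)>0$ for $i\in T$", with $c$ monic of degree $n$. It has two quantifier blocks, $O(mn)$ variables and at most $m+1$ polynomials of degree $O(n)$.

Quantifier elimination with a fixed number of blocks [12, Chapter 14] expresses all these statements through the signs of $L$ polynomials of degree at most $D$ in the $mn$ coefficients, where $L,D\le2^{(mn)^{O(1)}}$. Such polynomials take at most $(O(LD))^{mn}$ sign vectors [12, Chapter 7]. Hence at most $2^{(mn)^{O(1)}}$ complexes $\mathcal S$ occur in orders up to $n$.

On the other hand, take all sets of size less than $\lfloor m/2\rfloor$, together with any collection of sets of size $\lfloor m/2\rfloor$. For $m\ge6$, Theorem 3 realizes each such complex as $\mathcal W=\mathcal S$ with $\mathcal H=\Delta$. There are at least $2^{2^m/(m+1)}$ of them. Comparing the two counts proves the claim. ∎

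**Example 1.** Let $m\ge3$, and let $\mathcal E$ consist of the subsets of $[m]$ with at most two elements. The pattern $(\mathcal E,\mathcal E,\Delta)$ gives $m$ polynomials with stable convex hull, no three of which share an SPR numerator.

The pattern $(\mathcal E,\Delta,\Delta)$ gives $m$ polynomials that all share an SPR numerator, although no three of their WSPR regions meet. A search confined to WSPR regions then fails on every triple, even though the whole design problem is solvable.

**Example 2.** The triangle of [1, Example 5] has the vertices
$$a_1=s^3+2.6s^2+37s+64,\quad a_2=s^3+17s^2+83s+978,\quad a_3=s^3+15s^2+28s+415.$$
According to [1], its WSPR regions have no common point. Its SPR regions do have one. For
$$c=s^3+20s^2+110s+400,$$
expansion gives
$$\begin{aligned}
\langle c,a_1\rangle&=(t+9)(t-52)^2-18(t-52)+328,\\
\langle c,a_2\rangle&=(t+229)(t-41)^2-133(t-41)+798,\\
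\langle c,a_3\rangle&=(t+218)(t-28)^2+204(t-28)+800.
\end{aligned}$$
These are positive for $t\ge0$, since
$$18^2<4\cdot9\cdot328,\qquad 133^2<4\cdot229\cdot798,\qquad 204^2<4\cdot218\cdot800.$$
The triangle thus has the pattern $(\mathcal E,\Delta,\Delta)$, which answers the question in [1].

Theorem 3 leaves the order free, while Theorems 4 and 5 restrict what can happen when it is prescribed. A full description of the patterns that occur in each fixed order remains open.
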